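# Control of the Stefan problem by a single scalar input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-phase Stefan problem with surface tension in a horizontally periodic layer of any dimension $d\geqslant2$. The only control is the temperature of the bottom plate, which is the same at every point. It acts on no non-zero Fourier mode of the system linearized at rest. We prove that it nevertheless steers all small, regular and compatible perturbations exactly to rest in any positive time, provided that the liquid may freeze completely at one instant. The control is an explicit feedback which measures only the volume of liquid. If the depth is only lowered to $\varepsilon$, the same feedback leaves an error which is exponentially small in $1/\varepsilon$. Both results follow from a nonlinear stability estimate for planar fronts, which is uniform in the depth and has a sharp rate. Conversely, a smooth non-planar solution cannot become planar without touching the plate, and both results fail without surface tension.

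**Contents.** 1. Introduction and main results · 2. Discussion · 3. The linear operator · 4. Proof of Theorem 1.4 · 5. Proof of Theorems 1.1 and 1.2 · 6. Proof of Theorem 1.3 · 7. Epilogue · Appendix A. Toolkit

**AMS Subject Classification.** 93B05, 93B52, 35R35, 80A22, 93C20.

## 1. Introduction and main results

The Stefan problem describes the motion of a melting or freezing front. Engineering models usually take the front to be flat and act on it through one number, such as the temperature of a wall [12, 19]. A wavy front has infinitely many more degrees of freedom. Geshkovski and Maity [14] showed that in two dimensions, with surface tension, a slightly wavy front can be brought to rest by a localized heat source which is an arbitrary function of time and space.

We ask whether the spatial freedom is needed: *can a uniformly heated plate flatten a wavy front in finite time?*

### 1.1. Setup

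Let $d\geqslant2$ and $\mathbb T:=\mathbb R/2\pi\mathbb Z$. The liquid fills

$$\Omega(t):=\{(x,z)\in\mathbb T^{d-1}\times\mathbb R\mid 0<z<h(t,x)\},$$

between the plate $\{z=0\}$ and the free boundary $\Gamma(t):=\{z=h(t,x)\}$. The symbols $\nabla$, $\operatorname{div}$ and $\Delta_x$ refer to the variable $x$. We study

$$\boxed{\begin{cases}\partial_t\varrho-\Delta_x\varrho-\partial_z^2\varrho=0&\text{in }\Omega(t),\\ \partial_th+\partial_z\varrho-\nabla h\cdot\nabla\varrho=0&\text{on }\Gamma(t),\\ \varrho=-\sigma\kappa(h)&\text{on }\Gamma(t),\\ \varrho=u(t)&\text{on }\{z=0\},\\ (\varrho,h)_{|t=0}=(\varrho^0,h^0),\end{cases}}\tag{1.1}$$

where $\sigma$ is the surface tension coefficient and

$$\kappa(h):=\operatorname{div}\frac{\nabla h}{\sqrt{1+|\nabla h|^2}}.$$

Up to a vertical translation, this is the system of [14], with the distributed source replaced by the **scalar** control $u(t)$. The rest state is $(\varrho,h)=(0,2)$. A state is *planar* if it does not depend on $x$.

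Fix an integer $m>\frac{d-1}2$ and write $H^k:=H^k(\mathbb T^{d-1})$. A *strong solution* on a compact interval $I$ is a solution such that

- $h>0$ and $h\in C^0(I;H^{m+2})\cap H^1(I;H^{m+1})$;
- $\varrho$ is continuous up to the boundary, and $\partial_t\varrho$ and the space derivatives of $\varrho$ of order at most two are square integrable.

A *solution with total freezing at $t_*\in(0,T)$* is a strong solution on each compact subinterval of $[0,T]\setminus\{t_*\}$ such that

$$h\in C^0([0,T];H^{m+2})\cap H^1(0,T;H^{m+1}),\qquad h(t_*,\cdot)\equiv0,\qquad \lim_{t\to t_*}\|\varrho(t)\|_{L^\infty}=0.$$

Thus the front remains a $C^2$ graph. It meets the plate at one instant, and at all points at once, so that no contact line forms.

### 1.2. Main results

We consider initial data which satisfy the compatibility conditions

$$\varrho^0=0\ \text{ on }\{z=0\},\qquad \varrho^0=-\sigma\kappa(h^0)\ \text{ on }\Gamma(0),\tag{1.2}$$

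and the smallness condition

$$\delta_0:=\|\varrho^0\|_{C^{m+1}(\overline{\Omega(0)})}+\|h^0-2\|_{C^{m+2}(\mathbb T^{d-1})}\leqslant r.\tag{1.3}$$

In the linearization of (1.1) at rest, the Fourier modes in $x$ decouple, and $u$ enters only the zeroth one. The nonlinear system behaves differently.

**Theorem 1.1.** *Let $T>0$ and $\sigma>0$. There exists $r>0$ such that, for all data satisfying (1.2) and (1.3), there are a control $u\in H^1(0,T;\mathbb R)$ and a solution to (1.1) with total freezing at $T/2$ for which*

$$\varrho(T,\cdot)\equiv0\qquad\text{and}\qquad h(T,\cdot)\equiv2.$$

The control is given by the feedback (1.6) below. If one stops short of the plate, the solution is strong throughout, and the error can be made arbitrarily small with bounded controls.

**Theorem 1.2.** *Let $T>0$ and $0<\mu<\sigma$. There exist $r,C>0$ such that, for all $\varepsilon\in(0,1]$ and all data satisfying (1.2) and (1.3), there are a control with $\|u\|_{H^1(0,T)}\leqslant C$ and a strong solution to (1.1) on $[0,T]$ for which $h\geqslant\varepsilon/2$ and*

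$$\|\varrho(T)\|_{H^1(\Omega(T))}+\|h(T)-2\|_{H^{m+2}}\leqslant Ce^{-\mu T/\varepsilon}\,\delta_0.$$

Both contact with the plate and surface tension are needed in Theorem 1.1.

**Theorem 1.3.** *The following statements hold whatever the scalar control $u$.*

1. *Let $\sigma>0$. If a solution to (1.1) on $[0,T]$ is $C^\infty$ up to the boundary, satisfies $h>0$, and is planar at time $T$, then it is planar at all times.*
2. *Let $\sigma=0$, $\varrho^0=0$ and $h^0=2+\delta\cos x_1$ with $0<\delta<2$. There exists $\varepsilon_0>0$, depending only on $\delta$ and $d$, such that every strong solution satisfies, at all times,*
$$\|\varrho(t)\|_{L^1(\Omega(t))}+\|h(t)-k\|_{L^\infty}\geqslant\varepsilon_0\qquad\text{for }k=0\text{ and }k=2.$$
*In particular, it can approach neither rest nor total freezing.*

### 1.3. Strategy of proof

***Part 1.** Planar solutions and the feedback.* We first plan a depth $s(t)\geqslant0$ such that, for some $M\geqslant1$,

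$$|s^{(j)}(t)|\leqslant M^{j+1}(j!)^{3/2}\qquad\text{for all }j\geqslant0.\tag{1.4}$$

The classical series

$$\bar\varrho(t,z):=\sum_{k\geqslant1}\frac{1}{(2k)!}\,\partial_t^k\Big[(z-s(t))^{2k}\Big]\tag{1.5}$$

yields a planar solution $(\bar\varrho,s)$ (Lemma A.1). With $\langle\cdot\rangle$ denoting the mean over $\mathbb T^{d-1}$, we set

$$\boxed{u(t)=\bar\varrho(t,0)-\sigma\big(\langle h(t)\rangle-s(t)\big).}\tag{1.6}$$

***Part 2.** Why thin layers flatten.* The following computation is formal and is not used in the proofs. In a thin layer, $\varrho$ is nearly affine in $z$, so $h\,\partial_th\approx u+\sigma\Delta_xh$. For $n\neq0$, the $n$-th Fourier coefficient $a_n$ of the relative error $h/s-1$ then obeys

$$a_n'\approx-\frac{\sigma|n|^2+2s'}{s}\,a_n.\tag{1.7}$$

Freezing destabilizes the front, as in the Mullins–Sekerka instability [21]. If its speed stays below $\sigma/2$, however, surface tension prevails, at a rate which blows up as $s\to0$.

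***Part 3.** An estimate which is uniform in the depth.* For $c\geqslant0$, let $\mathcal P(M,c)$ be the set of positive functions $s$ on intervals $I=[t_0,t_1]$ of length at most $M$ which satisfy (1.4) and

$$s'\geqslant-c-M\sqrt s.\tag{1.8}$$

Thus $c$ limits the freezing speed only near the plate.

In Section 4.1 we define a distance $\mathfrak d(t)$ to the planar solution, for nearby states which satisfy (1.6) and the Dirichlet conditions in (1.1). It is a depth-averaged norm of the gradient of the temperature error, and it dominates $\|h/s-1\|_{H^{m+2}}$. The next result is the core of the paper. Solutions are understood in the class of Theorem 4.1.

**Theorem 1.4.** *Let $\sigma>0$, $M\geqslant1$ and $c,\mu\geqslant0$.*

1. *If $\mu<\sigma-2c$, there exist $r,C>0$ such that, for all $s\in\mathcal P(M,c)$ and all states at time $t_0$ with $\mathfrak d(t_0)\leqslant r$, the closed-loop system (1.1), (1.6) has a unique solution on $I$, and*
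$$\mathfrak d(t)\leqslant C\exp\left(-\mu\int_{t_0}^t\frac{\mathrm dt'}{s(t')}\right)\mathfrak d(t_0).\tag{1.9}$$
*In particular, $r$ and $C$ do not depend on $\min s$.*
2. *If $\mu>\sigma-2c$ and $M\geqslant c+1$, there are no such $r$ and $C$. For $c>\sigma/2$, this includes $\mu=0$.*

The proof uses coordinates which are orthogonal along the front, and replaces the height by a potential of the curvature. The Dirichlet conditions then become linear. The feedback makes the governing operator self-adjoint and positive on all Fourier modes, including the zeroth one.

***Part 4.** Freezing and remelting.* We let $s$ vanish at $T/2$. The integral in (1.9) diverges, so the whole front reaches the plate at that time. The planar solution then rebuilds the layer and brings it to rest.

***Part 5.** The obstructions.* Theorem 1.3 follows from logarithmic convexity when $\sigma>0$, and from a conservation law when $\sigma=0$.

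### 1.4. Outline

**Section 2** compares our results with earlier ones. **Section 3** contains the estimates for the governing operator. Theorem 1.4 is proved in **Section 4**, Theorems 1.1 and 1.2 in **Section 5**, and Theorem 1.3 in **Section 6**. **Section 7** lists open problems.

### 1.5. Notation

For $f=\sum_nf_ne^{in\cdot x}$ on $\mathbb T^{d-1}$, and for $y=y(x,\zeta)$ with $\zeta\in(0,1)$, we set

$$|f|_k^2:=\sum_n\max\{1,|n|\}^{2(m+k)}|f_n|^2,\qquad \|y\|^2:=\int_0^1|y(\cdot,\zeta)|_0^2\,\mathrm d\zeta.$$

We abbreviate $y(\cdot,\zeta)$ to $y(\zeta)$. For a single coefficient, $\|y_n\|$ is the $L^2(0,1)$-norm. Since $m>\frac{d-1}2$, the space $\mathscr A:=C^0([0,1];H^m)$ is a Banach algebra, and it acts by multiplication on $L^2(0,1;H^m)$.

We write $a\lesssim b$ for $a\leqslant Cb$. In Sections 3 and 4, constants depend only on $d,m,\sigma,M,c,\mu$. **They never depend on $s$.**

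## 2. Discussion

### 2.1. Previous work

The closest work is [14], which proves local null-controllability for $d=2$ with a control in $L^2((0,T)\times\omega)$. A control on the plate, depending on $(t,x)$, follows by extending the domain. We take two observations from that paper. The non-zero modes are governed by operators which are self-adjoint for a weighted inner product, and these operators have a spectral gap involving $\sigma$ divided by the depth. Our idea is to use the depth as a control.

Theorem 1.1 reduces the input to one function of time and holds in every dimension. It uses no observability inequality. It does not contain the theorem of [14], since our data are smoother and our trajectories are not close to rest.

In one dimension, controllability is proved in [3, 7, 13] and feedback stabilization is developed in [19]. Planning the front with Gevrey functions is due to Dunbar, Petit, Rouchon and Martin [12], and the series (1.5) is much older (see [5, 17]). In several dimensions, [10] treats a regularized Stefan law and [20] treats radial solutions. We know of no earlier controllability result for non-planar fronts with a spatially uniform input. For comparison, the heat equation in a fixed bounded domain of dimension at least two is not null-controllable by finitely many scalar inputs [2].

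Using a large excursion to overcome an uncontrollable linearization is Coron's return method [8]. Here the excursion makes the non-zero modes decay, as in enhanced dissipation [6]. Coron and Nguyen [9] stabilize one-dimensional heat equations in finite time by feedbacks with unbounded gains. The gain in (1.6) is constant, and the unbounded rate comes from the geometry.

Whether the collapse of a phase can remove an obstruction to controllability was asked in [1, Remark 1.1], for the one-dimensional two-phase problem. The disappearance of a radial phase, without control, is analyzed in [16].

### 2.2. The instant of total freezing

At $t_*=T/2$ the domain is empty, so one may ask whether the planar continuation is the right one. Proposition 5.1 gives two reasons why it is. It is the only continuation of the closed-loop system for which $\mathfrak d$ is small just after $t_*$. It is also the limit of the strong solutions obtained by stopping at depth $\varepsilon$.

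Our statements concern the model (1.1), which ignores the molecular forces acting in very thin films.

### 2.3. Extensions

**Remark 1** (The gain). The factor $\sigma$ in (1.6) only simplifies the notation. With a gain $K>0$, the operator $L$ of Section 3 acts on constants as multiplication by $K$. The proof of Theorem 1.4(1) then applies with $\min\{\sigma,K\}$ in place of $\sigma$. The feedback in Theorem 1.1 can therefore be chosen without knowing $\sigma$, although $r$ depends on $\sigma$.

## 3. The linear operator

### 3.1. Functional setting

Fix a depth $s\in(0,M]$. On $\mathbb T^{d-1}\times(0,1)$ we use

$$D:=(\nabla,D_d),\qquad D_d:=s^{-1}\partial_\zeta,\qquad L\xi:=\sigma\big(\langle\xi\rangle-\Delta_x\xi\big).$$

The symbol of $L$ is $\sigma\max\{1,|n|\}^2$. For a pair $U=(y,\xi)$, we write

$$q:=D_dy(1)$$

for the flux through the top. We introduce the spaces

$$\begin{aligned}\mathscr H&:=L^2(0,1;H^m)\times H^{m+1},\\ \mathscr V&:=\{U\in\mathscr H\mid Dy\in L^2(0,1;H^m),\ y(0)=0,\ y(1)=L\xi\},\\ \mathscr D&:=\{U\in\mathscr V\mid D^2y\in L^2(0,1;H^m),\ q\in H^{m+1}\},\end{aligned}$$

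the operator $\mathbf AU:=(-\Delta_xy-D_d^2y,\ q)$ on $\mathscr D$, and the norms

$$\|U\|_{\mathscr H}^2:=\|y\|^2+\frac\sigma s|\xi|_1^2,\qquad\|U\|_{\mathscr V}:=\|Dy\|,\qquad\|U\|_{\mathscr D}:=\|\mathbf AU\|_{\mathscr H}.$$

The norms depend on $s$, but the spaces do not. When $s=s(t)$, the norms of $U(t)$ are those associated with $s(t)$.

**Lemma 3.1** (Regarding $\mathbf A$). *The operator $\mathbf A$ is self-adjoint and positive in $\mathscr H$, with form domain $\mathscr V$, and*

$$(\mathbf AU,\tilde U)_{\mathscr H}=(U,\tilde U)_{\mathscr V}\qquad\text{for }U\in\mathscr D,\ \tilde U\in\mathscr V.\tag{3.1}$$

*For $U\in\mathscr V$,*

$$\sigma|\xi|_2\leqslant\sup_\zeta|y(\zeta)|_0\leqslant s\|U\|_{\mathscr V}.\tag{3.2}$$

*For $U\in\mathscr D$,*

$$\|U\|_{\mathscr D}^2\geqslant\frac{\sigma}{s(1+\sigma s)}\|U\|_{\mathscr V}^2\geqslant\Big(\frac\sigma s-\sigma^2\Big)\|U\|_{\mathscr V}^2,\tag{3.3}$$

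$$\|D^2y\|+s^{-1/2}|q|_1+s^{-1/2}\|U\|_{\mathscr V}\lesssim\|U\|_{\mathscr D}.\tag{3.4}$$

*Proof.* Integrating by parts in $\zeta$ produces the boundary term $-s^{-1}(q,\tilde y(1))_{H^m}$. It cancels the term $s^{-1}(q,L\tilde\xi)_{H^m}$ coming from the second component, which gives (3.1).

Estimate (3.2) follows from $y(\zeta)=s\int_0^\zeta D_dy$ and $y(1)=L\xi$. It implies

$$\|U\|_{\mathscr H}^2\leqslant(s^2+s/\sigma)\|U\|_{\mathscr V}^2.$$

Together with $\|U\|_{\mathscr V}^2\leqslant\|U\|_{\mathscr D}\|U\|_{\mathscr H}$, this gives (3.3).

The space $\mathscr V$ is complete. It is also dense in $\mathscr H$: approximate $\xi$ by a trigonometric polynomial, and then $y-\zeta L\xi$ by a smooth function supported in $\{0<\zeta<1\}$. Hence $(\cdot,\cdot)_{\mathscr V}$ is the form of a self-adjoint operator, which extends $\mathbf A$ by (3.1).

Let $U$ lie in the domain of this operator, with image $(f,g)$. Testing with single Fourier modes gives $-D_d^2y_n+|n|^2y_n=f_n$ and $q_n=g_n$. Therefore

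$$\|f_n\|^2=\|D_d^2y_n\|^2+2|n|^2\|D_dy_n\|^2+|n|^4\|y_n\|^2-\frac{2|n|^2}{s}\operatorname{Re}\big(q_n\overline{y_n(1)}\big).$$

Since $|y_n(1)|\leqslant s\|D_dy_n\|$, we obtain

$$\|D_d^2y_n\|^2+|n|^2\|D_dy_n\|^2+|n|^4\|y_n\|^2\leqslant\|f_n\|^2+|n|^2|g_n|^2.$$

Summing over $n$ with the weights of $H^m$ shows that $U\in\mathscr D$, and bounds the first term in (3.4). The second term is bounded by definition of the norm, and the third by (3.3). ∎

### 3.2. The flux through the interface

The next lemma shows that, in $H^m$, the flux is a lower-order term. We use it with $\Lambda=0$ for stability, and with arbitrary $\Lambda$ for backward uniqueness.

**Lemma 3.2** (Flux estimate). *For every $\theta>0$ there exists $C_\theta>0$ such that, for all $\Lambda\geqslant0$ and $U\in\mathscr D$,*

$$|q|_0^2\leqslant\theta\|(\mathbf A-\Lambda)U\|_{\mathscr H}^2+C_\theta\big(\|U\|_{\mathscr V}^2+\Lambda\|U\|_{\mathscr H}^2\big).$$

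*Proof.* Write $(f,g):=(\mathbf A-\Lambda)U$, so that

$$-D_d^2y_n+(|n|^2-\Lambda)y_n=f_n,\qquad q_n-\Lambda\xi_n=g_n.$$

Fix $n_0\geqslant1$ with $2M\leqslant\theta\sigma n_0^2$.

**Case 1: $|n|^2\leqslant\max\{\Lambda,n_0^2\}$.** Multiply the first equation by $2\zeta\partial_\zeta\overline{y_n}$, integrate, and take real parts. This gives the Rellich identity

$$|q_n|^2=\|D_dy_n\|^2+(|n|^2-\Lambda)\big(|y_n(1)|^2-\|y_n\|^2\big)-2s\operatorname{Re}\int_0^1\zeta f_n\overline{D_dy_n}\,\mathrm d\zeta.$$

As $-\Lambda\leqslant|n|^2-\Lambda\leqslant n_0^2$, it follows that

$$|q_n|^2\leqslant\theta\|f_n\|^2+\big(1+M^2n_0^2+M^2/\theta\big)\|D_dy_n\|^2+\Lambda\|y_n\|^2.$$

**Case 2: $|n|^2>\max\{\Lambda,n_0^2\}$.** Here $\Lambda|\xi_n|\leqslant|n|^2|\xi_n|=|y_n(1)|/\sigma$. The second equation gives

$$|q_n|^2\leqslant2|g_n|^2+\frac{2}{\sigma^2}|y_n(1)|^2\leqslant\theta\,\frac\sigma s|n|^2|g_n|^2+\frac{2M^2}{\sigma^2}\|D_dy_n\|^2.$$

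We conclude by summing over $n$ with the weights of $H^m$. ∎

## 4. Proof of Theorem 1.4

### 4.1. Change of variables

**Step 1.** *Fixing the domain.* Fix $\phi\in C_c^\infty(\mathbb R^{d-1})$ with $\int\phi=1$, and set

$$\mathcal Sf(x,\zeta):=-\int\nabla\phi(w)\,f\big(x+(1-\zeta)w\big)\,\mathrm dw=(1-\zeta)\int\phi(w)\,\nabla f\big(x+(1-\zeta)w\big)\,\mathrm dw.$$

By the first formula, the derivatives of $\mathcal Sf$ of order $k$ in $(x,\zeta)$ are bounded in $\mathscr A$ by $C|f|_k$. By the second, $\mathcal S$ annihilates constants, $\mathcal Sf(1)=0$, and $\partial_\zeta\mathcal Sf(1)=-\nabla f$.

Write $h=s+\eta$ and define

$$\Psi_h:=\big(x+\mathcal S(h^2/2),\ \zeta h\big)=(x,s\zeta)+\Phi,\qquad\Phi:=\big(\mathcal S(s\eta+\eta^2/2),\ \zeta\eta\big).\tag{4.1}$$

At $\zeta=1$ we have $\Psi_h=(x,h)$ and $\partial_\zeta\Psi_h=h\,(-\nabla h,1)$, which is normal to the front.

Suppose that $|\eta|_2\leqslant s$. Then $|s\eta+\eta^2/2|_2\lesssim s|\eta|_2$. Since also $D_d^2(\zeta\eta)=0$, we find

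$$\|D\Phi\|_{\mathscr A}+\|D^2\Phi\|_{\mathscr A}\lesssim|\eta|_2/s.\tag{4.2}$$

Now let $|\eta|_2/s$ be small. In the variables $(x,s\zeta)\in\mathbb R^{d-1}\times[0,s]$, the map $\Psi_h$ is the identity plus a periodic, $\frac12$-Lipschitz map of class $C^2$. It sends the bottom onto the plate and the top onto the front. Hence it is a $C^2$-diffeomorphism from $\mathbb T^{d-1}\times[0,1]$ onto the closure of the liquid domain.

Put

$$Y:=\varrho\circ\Psi_h,\qquad J:=\mathrm{Id}+D\Phi,\qquad G:=(J^\top J)^{-1},\qquad D_t:=\partial_t-s'\zeta D_d.$$

The operators $D_t$ and $D$ are the partial derivatives in the variables $(t,x,s(t)\zeta)$. By the chain rule, the first two equations of (1.1) are equivalent to

$$D_tY-G:D^2Y=(J^{-\top}DY)\cdot\big(D_t\Phi-G:D^2\Phi\big),\qquad h\,\partial_th=-\partial_\zeta Y(1).\tag{4.3}$$

**Step 2.** *Straightening the curvature.* With $\Delta_x^{-1}$ acting on functions of zero mean, set

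$$\mathcal K(\eta):=\langle\eta\rangle+\Delta_x^{-1}\kappa(\eta)=\eta+\Delta_x^{-1}\operatorname{div}\Big(\big[(1+\nabla\eta\cdot\nabla\eta)^{-1/2}-1\big]\nabla\eta\Big).$$

Then $L\mathcal K(\eta)=\sigma\langle\eta\rangle-\sigma\kappa(\eta)$.

Since $H^m$ and $H^{m+1}$ are algebras, $\mathcal K$ is holomorphic near $0$ in the complexifications of both $H^{m+1}$ and $H^{m+2}$. We have $\mathcal K(0)=0$ and $\mathcal K'(0)=\mathrm{Id}$, so $\mathcal K$ has a holomorphic local inverse in both spaces. For small $|\eta|_2$,

$$|\eta|_2\leqslant2|\mathcal K(\eta)|_2,\qquad|\mathcal K'(\eta)f-f|_1\lesssim|\eta|_2|f|_1.\tag{4.4}$$

**Step 3.** *The unknown.* Let $s\in\mathcal P(M,c)$. Below, $\bar\varrho$ and its derivatives $\bar\varrho_z,\bar\varrho_{zz}$ are evaluated at $(t,s(t)\zeta)$. They are bounded, by Lemma A.1. We define

$$U=(y,\xi):=\big(Y-\bar\varrho+\sigma\langle\eta\rangle,\ \mathcal K(\eta)\big),\qquad\mathfrak d(t):=\|U(t)\|_{\mathscr V}.\tag{4.5}$$

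The condition on the plate, with the feedback (1.6), reads $y(0)=0$. The condition $\varrho=-\sigma\kappa(h)$ reads $y(1)=L\xi$. These are the two constraints in $\mathscr V$.

Conversely, let $U\in\mathscr V$ satisfy $\|U\|_{\mathscr V}<r_0$, where $r_0>0$ is small and independent of $s$. By (3.2) and (4.4), $\eta:=\mathcal K^{-1}(\xi)$ is well defined, and

$$|\eta|_2\lesssim s\|U\|_{\mathscr V}.\tag{4.6}$$

We fix $r_0$ so small that Step 1 applies and $|\eta|\leqslant s/2$ pointwise. We also require the Neumann series for $J^{-1}$ in $\mathscr A$, and for $(1+\eta/s)^{-1}$ in $H^{m+1}$, to converge uniformly on the complex ball of radius $r_0$. The states in Theorem 1.4 are those parametrized by the real ball.

**Step 4.** *The system.* Since $\bar\varrho_z=-s'$ at $\zeta=1$, the second equation in (4.3) reads $h\,\partial_th=s(s'-q)$. Hence

$$\partial_t\eta=v:=-\frac{q+s'\eta/s}{1+\eta/s},\qquad\partial_t\Phi=(-s\,\mathcal Sq,\ \zeta v).\tag{4.7}$$

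Using $\partial_t\bar\varrho=\partial_z^2\bar\varrho$, we can write the closed-loop system as

$$\begin{cases}\begin{aligned}\partial_ty={}&G:D^2y+s'\zeta D_dy+\sigma\langle v\rangle+(G_{dd}-1)\bar\varrho_{zz}\\&+J^{-\top}(Dy+\bar\varrho_z\mathbf e_d)\cdot\Big((-s\,\mathcal Sq,\zeta v)-s'\zeta D_d\Phi-G:D^2\Phi\Big),\end{aligned}\\ \partial_t\xi=\mathcal K'(\eta)v.\end{cases}\tag{4.8}$$

We look for solutions in

$$\mathfrak E(I):=H^1(I;\mathscr H)\cap L^2(I;\mathscr D)\subset C^0(I;\mathscr V),\qquad\text{with }\ \sup_I\|U\|_{\mathscr V}<r_0.$$

For such a solution, $\eta\in C^0(I;H^{m+2})\cap H^1(I;H^{m+1})$, and so $\Psi_h\in C^0(I;C^2)\cap H^1(I;C^1)$. Reversing the steps above gives a strong solution to (1.1), (1.6). The first part of Theorem 1.4 is thus contained in the following statement.

**Theorem 4.1.** *Let $0\leqslant\mu<\sigma-2c$. There exist $r,C>0$ such that, for all $s\in\mathcal P(M,c)$ and all $U^0\in\mathscr V$ with $\|U^0\|_{\mathscr V}\leqslant r$, system (4.8) has a unique solution $U\in\mathfrak E(I)$ with $U(t_0)=U^0$. With $\tau(t):=\int_{t_0}^t s^{-1}$, it satisfies*

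$$\|U\|_\mu^2:=\sup_Ie^{2\mu\tau}\|U\|_{\mathscr V}^2+\int_Ie^{2\mu\tau}\|U\|_{\mathscr D}^2\,\mathrm dt\leqslant C\|U^0\|_{\mathscr V}^2.\tag{4.9}$$

### 4.2. The linearized system

To first order at $U=0$, we have

$$\eta=\xi,\qquad v=-q-s'\xi/s,\qquad\Phi_d=\zeta\xi,\qquad G_{dd}=1-2\xi/s.$$

Therefore (4.8) takes the form

$$U'+\mathbf AU+\frac{s'}sU=\mathbf BU+\mathcal N(U).\tag{4.10}$$

Here $\mathcal N$ is the nonlinear remainder, and $\mathbf BU:=(b,0)$ with

$$b:=\frac{s'}sy+s'\zeta D_dy-\sigma\Big\langle q+\frac{s'}s\xi\Big\rangle-\frac2s\bar\varrho_{zz}\,\xi-\zeta\bar\varrho_z\Big(q+\frac{2s'}s\xi+\Delta_x\xi\Big).$$

Each factor $1/s$ in $b$ is compensated by (3.2), so that

$$\|\mathbf BU\|_{\mathscr H}\lesssim\|U\|_{\mathscr V}+|q|_0.\tag{4.11}$$

**Proposition 4.1** (Uniform linear estimate). *Let $\mu<\sigma-2c$ be real and let $s\in\mathcal P(M,c)$. For all $U^0\in\mathscr V$ and $F\in L^2(I;\mathscr H)$, the problem*

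$$U'+\mathbf AU+\frac{s'}sU=\mathbf BU+F,\qquad U(t_0)=U^0$$

*has a unique solution $U\in\mathfrak E(I)$. There are constants $\theta,C,C_0>0$ such that $E:=\|U\|_{\mathscr V}^2$ satisfies*

$$E'+\frac{2\mu}sE+\theta\|U\|_{\mathscr D}^2\leqslant C\big(E+\|F\|_{\mathscr H}^2\big),\tag{4.12}$$

*and*

$$\|U\|_\mu\leqslant C_0\|U^0\|_{\mathscr V}+C_0\Big(\int_Ie^{2\mu\tau}\|F\|_{\mathscr H}^2\,\mathrm dt\Big)^{1/2}.\tag{4.13}$$

*Proof.* We use the following form of maximal regularity, which combines [11] and [22, Theorem 2.5]. Let $\mathscr D\subset\mathscr H$ be densely embedded Hilbert spaces, and let $\mathbf M\in C^0(I;\mathscr L(\mathscr D,\mathscr H))$. Suppose that each $-\mathbf M(t)$, with domain $\mathscr D$, generates an analytic semigroup. Then $U'+\mathbf MU=F$ is uniquely solvable in $\mathfrak E(I)$ for $F\in L^2(I;\mathscr H)$ and initial data in $(\mathscr H,\mathscr D)_{1/2,2}$.

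By Lemma 3.1, this interpolation space is $\mathscr V$. By (4.11), Lemma 3.2 and the inequality $\|U\|_{\mathscr V}^2\leqslant\|U\|_{\mathscr D}\|U\|_{\mathscr H}$, the operator $\mathbf B$ has relative bound zero with respect to $\mathbf A$. Such perturbations preserve the generation of analytic semigroups [18, Chapter IX, §2]. The result thus applies to $\mathbf M=\mathbf A+s'/s-\mathbf B$. We use it only for existence and uniqueness.

By (3.1) and the density of $C^1(I;\mathscr D)$ in $\mathfrak E(I)$,

$$E'=2(\mathbf AU,U')_{\mathscr H}-\frac{2s'}s\|D_dy\|^2.\tag{4.14}$$

Inserting the equation, we get

$$E'=-2\|U\|_{\mathscr D}^2-\frac{2s'}s\big(E+\|D_dy\|^2\big)+2(\mathbf AU,\mathbf BU+F)_{\mathscr H}.$$

Let $\theta\in(0,1)$. By (1.8), the second term on the right is at most

$$\frac{4c+4M\sqrt s}{s}E\leqslant\Big(\frac{4c+\theta}s+C_\theta\Big)E.$$

By (4.11) and Lemma 3.2 with $\Lambda=0$, the third is at most $\theta\|U\|_{\mathscr D}^2+C_\theta(E+\|F\|_{\mathscr H}^2)$. Applying (3.3) to $(2-2\theta)\|U\|_{\mathscr D}^2$, we obtain

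$$E'+\frac{(2-2\theta)\sigma-4c-\theta}{s}E+\theta\|U\|_{\mathscr D}^2\leqslant C_\theta\big(E+\|F\|_{\mathscr H}^2\big).$$

For small $\theta$, the numerator is at least $2\mu$, which gives (4.12). We multiply (4.12) by $e^{2\mu\tau-C(t-t_0)}$ and integrate. Since $|I|\leqslant M$, this gives (4.13). ∎

### 4.3. Fixed point argument

**Proposition 4.2** (Uniform nonlinear estimate). *We have $\mathcal N(0)=0$. If $U,\tilde U\in\mathscr D$ have $\mathscr V$-norms at most $r_0/2$, then*

$$\|\mathcal N(U)-\mathcal N(\tilde U)\|_{\mathscr H}\lesssim\big(\|U\|_{\mathscr V}+\|\tilde U\|_{\mathscr V}\big)\|U-\tilde U\|_{\mathscr D}+\|\tilde U\|_{\mathscr D}\|U-\tilde U\|_{\mathscr V}.$$

*Proof.* Fix $t$. The right-hand side of (4.8) is affine in $(D^2y,q)$. We write it as $P(U)+Q(U)U$, where $P(U)$ is obtained by setting $D^2y=0$ and $q=0$. The operator $Q(U)$ acts on an element of $\mathscr D$ through its second derivatives and its flux. We claim that, on the complex ball of radius $r_0$ in $\mathscr V$, the maps $P$ and $Q$ are holomorphic and satisfy

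$$\|P(U)\|_{\mathscr H}\lesssim s^{-1/2},\qquad\|Q(U)\|_{\mathscr L(\mathscr D,\mathscr H)}\lesssim1.\tag{4.15}$$

Indeed, by (4.2), (4.4) and (4.6), the following functions of $U$ are holomorphic and uniformly bounded on that ball:

- $D\Phi$, $D^2\Phi$, $J^{-1}$ and $G$, in $\mathscr A$;
- $\eta/s$ and $(1+\eta/s)^{-1}$, in $H^{m+1}$;
- $\mathcal K'(\eta)$, in $\mathscr L(H^{m+1})$.

Each term in the first equation of (4.8) contains at most one factor among $Dy$ and $D^2y$, and its other factors lie in $\mathscr A$. Hence the first component of $P(U)$ is bounded. The first component of $Q(U)\tilde U$ is bounded by $C(\|D^2\tilde y\|+|\tilde q|_0)$.

The second components are bounded in $H^{m+1}$ by $C$ and $C|\tilde q|_1$ respectively. They carry the weight $(\sigma/s)^{1/2}$ in $\mathscr H$. Thus (4.15) follows from (3.4).

Now $P(0)=0$ and

$$\mathcal N(U)=P(U)-P'(0)U+\big(Q(U)-Q(0)\big)U.$$

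On the ball of radius $r_0/2$, Cauchy's estimates give $\|P''\|\lesssim s^{-1/2}$ and $\|Q'\|\lesssim1$. The proposition follows, since $s^{-1/2}\|U-\tilde U\|_{\mathscr V}\lesssim\|U-\tilde U\|_{\mathscr D}$ by (3.4). ∎

*Proof of Theorem 4.1.* The set of $U\in C^0(I;\mathscr V)\cap L^2(I;\mathscr D)$ with $\|U\|_\mu\leqslant2R$ is complete. Take $R\leqslant r_0/4$. For $U$ in this set, let $\mathfrak N(U)$ be the solution given by Proposition 4.1 with $F=\mathcal N(U)$. Since $\mu\geqslant0$, estimate (4.13) and Proposition 4.2 give

$$\|\mathfrak N(U)-\mathfrak N(\tilde U)\|_\mu\leqslant CR\|U-\tilde U\|_\mu,\qquad\|\mathfrak N(0)\|_\mu\leqslant C_0\|U^0\|_{\mathscr V}.$$

Choose $R$ with $CR\leqslant\frac12$, and set $r:=R/(2C_0)$. Then $\mathfrak N$ is a contraction of this set. Its fixed point lies in $\mathfrak E(I)$ and satisfies $\|U\|_\mu\leqslant2C_0\|U^0\|_{\mathscr V}\leqslant R$.

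Let $\tilde U$ be another solution. Its norm $\|\cdot\|_\mu$ on $[t_0,t]$ is continuous in $t$. As long as this norm is at most $2R$, the contraction property gives $\tilde U=U$ on $[t_0,t]$, so the norm is in fact at most $R$. Hence $\tilde U=U$ on $I$. ∎

### 4.4. Optimality of the rate

*Proof of Theorem 1.4(2).* Set $\nu:=\sigma-2c<\mu$, and suppose that $r$ and $C$ exist. We take

$$s(t)=s_0-ct\ \text{ on }[0,T],\qquad T\leqslant1,\qquad cT<s_0\leqslant cT+1,$$

so that $s\in\mathcal P(M,c)$. Let

$$w:=\sigma\zeta\cos x_1,\qquad W:=(w,\cos x_1)\in\mathscr D,\qquad U^0:=\delta s_0W,$$

with $\delta>0$ small. The constants below do not depend on $T$, $s_0$ or $\delta$. We have $\|U^0\|_{\mathscr V}\lesssim\delta$, so by assumption $\|U\|_{\mathscr V}\lesssim\delta e^{-\mu\tau}$.

Proposition 4.2 gives $\|\mathcal N(U)\|_{\mathscr H}\lesssim\delta\|U\|_{\mathscr D}$. For small $\delta$, inequality (4.12), with the exponent $\nu-1$ in place of $\mu$, then implies $E'+\frac\theta2\|U\|_{\mathscr D}^2\lesssim E/s$. We multiply by $e^{2\alpha\tau}$ and integrate, using $\mathrm d\tau=\mathrm dt/s$. This yields

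$$\int_0^Te^{2\alpha\tau}\|U\|_{\mathscr D}^2\,\mathrm dt\leqslant C_\alpha\delta^2\qquad\text{for every }\alpha<\mu.\tag{4.16}$$

Consider $\psi:=(U,W)_{\mathscr H}$. We have $\psi(0)\gtrsim\delta$, and $|\psi|\lesssim\|U\|_{\mathscr V}$ by (3.2). Moreover,

$$\mathbf AW=\frac\sigma sW+\Big(1-\frac\sigma s\Big)(w,0),\qquad\psi'=(U',W)_{\mathscr H}+\frac cs\psi+O\big(\|y\|/s\big).$$

We insert (4.10) and use the symmetry of $\mathbf A$. Recall that $\|y\|/s\leqslant\|U\|_{\mathscr V}$, that the second component of $\mathbf BU$ vanishes, and that $\|W\|_{\mathscr H}\lesssim s^{-1/2}$. With (3.4), we find

$$\Big|\psi'+\frac\nu s\psi\Big|\lesssim\|U\|_{\mathscr V}+|q|_0+s^{-1/2}\|U\|_{\mathscr V}\|U\|_{\mathscr D}\lesssim\|U\|_{\mathscr D}+\|U\|_{\mathscr D}^2.$$

Since $\mu\geqslant0$, both $\alpha=\nu$ and $\alpha=\nu/2$ are allowed in (4.16). Hence

$$\big|e^{\nu\tau(T)}\psi(T)-\psi(0)\big|\lesssim\sqrt T\,\delta+\delta^2.$$

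Fixing $T$ and $\delta$ small, we conclude that

$$\delta\lesssim e^{\nu\tau(T)}\psi(T)\lesssim\delta e^{-(\mu-\nu)\tau(T)}.$$

But $\tau(T)\to+\infty$ as $s_0\searrow cT$, which is a contradiction. ∎

## 5. Proof of Theorems 1.1 and 1.2

### 5.1. Planning the depth

Let $a\in(0,T/4)$. Take $\gamma,\chi:\mathbb R\to[0,1]$ of Gevrey class $3/2$ such that

- $\gamma=1$ outside $(a,T-a)$;
- $\chi=1$ on $(-\infty,a/2]$ and $\chi=0$ on $[a,+\infty)$.

For data satisfying (1.2) and (1.3) with $r\leqslant1$, and for $\varepsilon\in[0,1]$, we set

$$s_\varepsilon:=\varepsilon+(2-\varepsilon)\gamma+\big(\langle h^0\rangle-2\big)\chi\ \geqslant\varepsilon.$$

A non-negative function on $\mathbb R$ satisfies $|s'|^2\leqslant2\|s''\|_{L^\infty}s$, by Taylor's formula. Thus $s_\varepsilon\in\mathcal P(M,0)$ on every compact subinterval of $[0,T]$ on which it is positive, with $M$ independent of $\varepsilon$ and $h^0$. Near $t=0$ and $t=T$, the function $s_\varepsilon$ equals $\langle h^0\rangle$ and $2$ respectively, so $\bar\varrho$ vanishes there.

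The function $\eta^0:=h^0-\langle h^0\rangle$ has zero mean. For small $r$, the initial state is therefore

$$U^0=\big(\varrho^0\circ\Psi_{h^0},\ \mathcal K(\eta^0)\big).$$

It belongs to $\mathscr V$ by (1.2). Since $\Psi_{h^0}$ is bounded in $C^{m+2}$, we have $\|U^0\|_{\mathscr V}\lesssim\delta_0$. Theorem 4.1 thus applies once $r$ is small, uniformly in $\varepsilon$.

By (3.2), (3.4), (4.6), (4.7) and Lemma A.1, the resulting solution satisfies

$$h\geqslant\frac{s_\varepsilon}2,\qquad|h|_2+\|\varrho\|_{L^\infty(\Omega(t))}\lesssim s_\varepsilon,\qquad|\partial_t\eta|_1\lesssim\|U\|_{\mathscr D}.\tag{5.1}$$

By (4.9), the last estimate bounds $h$ in $H^1(I;H^{m+1})$, and hence the control (1.6) in $H^1(I)$. These bounds are uniform in $\varepsilon$ and in the interval $I=[0,t_1]$.

### 5.2. Conclusion

*Proof of Theorem 1.2.* Choose $\mu'\in(\mu,\sigma)$, and then $a$ with $\mu'(T-4a)\geqslant\mu T$. Take $\gamma=0$ on $[2a,T-2a]$, so that $\tau(T)\geqslant(T-4a)/\varepsilon$. Theorem 4.1 with the exponent $\mu'$ gives

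$$\|U(T)\|_{\mathscr V}\lesssim e^{-\mu T/\varepsilon}\delta_0.$$

At time $T$ we have $h-2=\eta$ and $\varrho\circ\Psi_h=y-\sigma\langle\eta\rangle$. The theorem follows from (3.2), (4.6) and (5.1). ∎

*Proof of Theorem 1.1.* Take $\varepsilon=0$ and $\mu=\sigma/2$, and let $\gamma$ vanish only at $t_*=T/2$. We apply Theorem 4.1 on $[0,t_1]$ for every $t_1<t_*$. By uniqueness, this defines a solution on $[0,t_*)$. By (5.1), both $|h(t)|_2$ and $\|\varrho(t)\|_{L^\infty}$ tend to $0$ as $t\nearrow t_*$. Moreover, $h\in H^1(0,t_*;H^{m+1})$.

On $[t_*,T]$ we set $(\varrho,h):=(\bar\varrho,s_0)$. This solves (1.1), (1.6) for $t>t_*$ and ends at $(0,2)$. The function $h$ is continuous at $t_*$ with values in $H^{m+2}$, so $h\in H^1(0,T;H^{m+1})$ and $u\in H^1(0,T)$. Finally, Lemma A.1 gives $\|\varrho(t)\|_{L^\infty}\to0$ as $t\searrow t_*$. ∎

**Proposition 5.1** (The continuation is planar). *Let $\gamma$ and $\mu$ be as in the preceding proof, and let $r$ be the radius in Theorem 4.1.*

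1. *Suppose that $U$ solves (4.8) with $s=s_0$ on every compact subinterval of $(t_*,T]$, and that $\liminf_{t\searrow t_*}\mathfrak d(t)<r$. Then $U\equiv0$ on $(t_*,T]$.*
2. *The strong solutions associated with $s_\varepsilon$ satisfy $\sup_{[t_*,T]}\mathfrak d\to0$ as $\varepsilon\searrow0$.*

*Proof.* Since $s_0(t)\lesssim(t-t_*)^2$, the function $1/s_0$ is not integrable on either side of $t_*$. For the first claim, apply (1.9) from a sequence of times $t_0\searrow t_*$ at which $\mathfrak d(t_0)\leqslant r$. For the second, apply it from $t_0=0$, and note that $\int_0^{t_*}s_\varepsilon^{-1}\to+\infty$ by Fatou's lemma. ∎

## 6. Proof of Theorem 1.3

### 6.1. Backward uniqueness

We use the method of Dirichlet quotients of Bardos and Tartar [4] and Ghidaglia [15]. It requires the perturbation to be bounded by the $\mathscr V$-norm. The flux is not, and Lemma 3.2 makes up for this.

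*Proof of Theorem 1.3(1).* The set of times at which the solution is planar is closed. It thus suffices to show that a solution which is planar at $T$ is planar on some interval $[T-\varepsilon,T]$. Constants may now depend on the solution.

**Step 1.** *The non-planar part.* Set $s:=\langle h\rangle$ and $\eta:=h-s$. Near $T$, the function $\eta$ is small, so Steps 1 and 2 of Section 4.1 apply. We now put

$$U=(y,\xi):=\big(Y-\langle Y\rangle,\ \mathcal K(\eta)\big),\qquad\beta(t):=1+\|D^2Y\|+|\partial_th|_1.$$

Since $u$ does not depend on $x$, we have $y(0)=0$. Since $\eta$ and $\kappa(\eta)$ have zero mean, we have $y(1)=L\xi$. Thus $U(t)\in\mathscr D$, and $U(t)=0$ exactly when the state is planar.

Subtracting the mean from the second equation in (4.3) gives

$$\partial_t\eta+q=-s^{-1}\big(\eta\,\partial_th-\langle\eta\,\partial_th\rangle\big),\qquad\partial_t\Phi=(-s\,\mathcal Sq,\ \zeta\partial_t\eta).$$

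By (4.4), it follows that $|\partial_t\xi+q|_1\lesssim\beta|\eta|_2$. The first equation in (4.3) reads

$$D_tY-\Delta_xY-D_d^2Y=(G-\mathrm{Id}):D^2Y+(J^{-\top}DY)\cdot\big(D_t\Phi-G:D^2\Phi\big).$$

The operator on the left commutes with $\langle\cdot\rangle$. By (4.2) and the boundedness of $\|DY\|$, the right-hand side has norm at most $C(|q|_0+\beta|\eta|_2)$. Since $|\eta|_2\lesssim\|U\|_{\mathscr V}$ and $|s'|\lesssim\beta$, we obtain

$$U'+\mathbf AU=F,\qquad\|F\|_{\mathscr H}\lesssim|q|_0+\beta\|U\|_{\mathscr V}.\tag{6.1}$$

**Step 2.** *The Dirichlet quotient.* Suppose that $U(t_1)\neq0$ for some $t_1$ near $T$, and let $t_2\in(t_1,T]$ be the next zero of $U$. On $[t_1,t_2)$, set

$$p:=\|U\|_{\mathscr H}^2,\qquad E:=\|U\|_{\mathscr V}^2,\qquad\Lambda:=E/p,\qquad Z:=(\mathbf A-\Lambda)U.$$

Then $\|Z\|_{\mathscr H}^2=\|U\|_{\mathscr D}^2-\Lambda E$. By (6.1) and Lemma 3.2, applied with this $\Lambda$,

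$$\|F\|_{\mathscr H}\leqslant\tfrac12\|Z\|_{\mathscr H}+C\beta\sqrt E.\tag{6.2}$$

Taking into account the time dependence of the norms, as in (4.14), we have

$$p'=-2E+2(F,U)_{\mathscr H}+O(\beta p),\qquad E'=-2\|U\|_{\mathscr D}^2+2(F,\mathbf AU)_{\mathscr H}+O(\beta E).$$

Therefore, by (6.2),

$$\Lambda'=\frac{-2\|Z\|_{\mathscr H}^2+2(F,Z)_{\mathscr H}}p+O(\beta\Lambda)\leqslant-\frac{\|Z\|_{\mathscr H}^2}{2p}+C\beta^2\Lambda.$$

By Grönwall's lemma, $\Lambda$ is bounded and $\|Z\|_{\mathscr H}^2/p$ is integrable on $[t_1,t_2)$. Using (6.2) once more,

$$(\log p)'\geqslant-2\Lambda-\frac{\|Z\|_{\mathscr H}}{\sqrt p}-C\beta\big(1+\sqrt\Lambda\big).$$

The right-hand side is integrable, which contradicts $p(t_2)=0$. ∎

**Remark 2.** Smoothness was used only to ensure that, near $T$, we have $U\in\mathfrak E$, $\|DY\|\in L^\infty$ and $\beta\in L^2$. The solutions of Theorem 4.1 have these properties. For non-planar data, the trajectory of Theorem 1.1 is therefore non-planar at every time before $T/2$.

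### 6.2. The case $\sigma=0$

*Proof of Theorem 1.3(2).* We use the analogue of Richardson's moments for Hele-Shaw flows [23]. The function $\varphi(x,z):=\sinh z\cos x_1$ is harmonic and vanishes on the plate. Set

$$\mathcal M(t):=\int_{\Omega(t)}(1+\varrho)\,\varphi\,\mathrm dx\,\mathrm dz.$$

Since $\varrho=0$ on $\Gamma(t)$, Green's formula gives

$$\mathcal M'=\int_{\mathbb T^{d-1}}\Big[\big(\partial_th+\partial_z\varrho-\nabla h\cdot\nabla\varrho\big)\varphi\Big]_{z=h}\mathrm dx+u(t)\int_{\mathbb T^{d-1}}\cos x_1\,\mathrm dx=0.$$

Hence

$$\mathcal M(t)=\mathcal M(0)=\int_{\mathbb T^{d-1}}\big(\cosh(2+\delta\cos x_1)-\cosh2\big)\cos x_1\,\mathrm dx>0.$$

On the other hand, if $k\in\{0,2\}$ and $\|h-k\|_{L^\infty}\leqslant1$, then $|\mathcal M|\lesssim\|\varrho\|_{L^1}+\|h-k\|_{L^\infty}$. The claim follows. ∎

## 7. Epilogue

We have shown that, with surface tension, one scalar input and one scalar measurement bring small perturbations exactly to rest, at the price of one instant of total freezing. We leave the following questions open.

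1. **Large data.** Can a uniformly heated plate bring every smooth graph to rest, if enough time is allowed? Melting should flatten the front, but one would have to exclude singularities along the way.

2. **Keeping away from the plate.** Theorem 1.4(2) shows that the rate in (1.9) is sharp for the feedback (1.6). It does not show that the rate in Theorem 1.2 is the best among all controls. Can fast oscillations of the front produce arbitrarily strong damping under a constraint such as $h\geqslant1$?

3. **Curved plates.** If the temperature stays continuous during a total freezing, the law $\varrho=-\sigma\kappa$ forces the plate to have constant mean curvature. Formula (1.7) suggests that Theorem 1.1 extends to such plates when they are strictly stable under volume-preserving variations.

## Appendix A. Toolkit

The following lemma is classical [5, 12, 17]. We include the proof because we need bounds which persist when $s$ vanishes.

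**Lemma A.1.** *Let $s\geqslant0$ satisfy (1.4) on an interval $I$. The series (1.5) defines a smooth function on $I\times[0,M]$, each derivative of which is bounded in terms of $M$ and its order. Moreover,*

$$\partial_t\bar\varrho=\partial_z^2\bar\varrho,\qquad\bar\varrho(t,s(t))=0,\qquad\partial_z\bar\varrho(t,s(t))=-s'(t).$$

*In particular, $|\bar\varrho(t,z)|\lesssim|z-s(t)|$.*

*Proof.* The function $f:=z-s(t)$ satisfies $|\partial_t^jf|\leqslant M^{j+1}(j!)^{3/2}$. By the Leibniz formula,

$$|\partial_t^j(f^p)|\leqslant M^{j+p}\,j!\sum_{j_1+\dots+j_p=j}(j_1!\cdots j_p!)^{1/2}\leqslant(2M)^{j+p}(j!)^{3/2}.$$

The derivative $\partial_t^i\partial_z^l$ of the $k$-th term of (1.5) vanishes if $2k<l$. Otherwise, it is bounded by

$$(2M)^{3k+i}\,\frac{((k+i)!)^{3/2}}{(2k-l)!},$$

which is summable in $k$. We may therefore differentiate term by term.

The operator $\partial_z^2$ annihilates the first term, and maps the $(k+1)$-th term to the time derivative of the $k$-th. This gives the heat equation. Finally, the $k$-th term is divisible by $(z-s)^k$, and the first equals $-s'(z-s)$. This gives the two boundary conditions. ∎

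## References

[1] R. K. C. Araújo, E. Fernández-Cara, J. Límaco, D. A. Souza, Remarks on the control of two-phase Stefan free-boundary problems. *SIAM J. Control Optim.* 60 (2022), 3078–3099.

[2] S. A. Avdonin, S. A. Ivanov, *Families of Exponentials*. Cambridge University Press, 1995.

[3] J. A. Bárcena-Petisco, E. Fernández-Cara, D. A. Souza, Exact controllability to the trajectories of the one-phase Stefan problem. *J. Differential Equations* 376 (2023), 126–153.

[4] C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50 (1973), 10–25.

[5] J. R. Cannon, *The One-Dimensional Heat Equation*. Addison-Wesley, 1984.

[6] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš, Diffusion and mixing in fluid flow. *Ann. of Math.* 168 (2008), 643–674.

[7] B. Colle, J. Lohéac, T. Takahashi, Controllability of the Stefan problem by the flatness approach. *Systems Control Lett.* 174 (2023), 105480.

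[8] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.

[9] J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. *Arch. Ration. Mech. Anal.* 225 (2017), 993–1023.

[10] R. Demarque, E. Fernández-Cara, Local null controllability of one-phase Stefan problems in 2D star-shaped domains. *J. Evol. Equ.* 18 (2018), 245–261.

[11] L. de Simon, Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine. *Rend. Sem. Mat. Univ. Padova* 34 (1964), 205–223.

[12] W. B. Dunbar, N. Petit, P. Rouchon, P. Martin, Motion planning for a nonlinear Stefan problem. *ESAIM Control Optim. Calc. Var.* 9 (2003), 275–296.

[13] E. Fernández-Cara, F. Hernández, J. Límaco, Local null controllability of a 1D Stefan problem. *Bull. Braz. Math. Soc.* 50 (2019), 745–769.

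[14] B. Geshkovski, D. Maity, Control of the Stefan problem in a periodic box. *Math. Models Methods Appl. Sci.* 33 (2023), 547–608.

[15] J.-M. Ghidaglia, Some backward uniqueness results. *Nonlinear Anal.* 10 (1986), 777–790.

[16] M. Hadžić, P. Raphaël, On melting and freezing for the 2D radial Stefan problem. *J. Eur. Math. Soc.* 21 (2019), 3259–3341.

[17] C. D. Hill, Parabolic equations in one space variable and the non-characteristic Cauchy problem. *Comm. Pure Appl. Math.* 20 (1967), 619–633.

[18] T. Kato, *Perturbation Theory for Linear Operators*, second edition. Springer, 1976.

[19] S. Koga, M. Krstic, *Materials Phase Change PDE Control & Estimation*. Birkhäuser, 2020.

[20] J. Límaco, L. P. Yapu, Local controllability of free boundary three-dimensional semilinear radial parabolic equations. arXiv:2511.10795 (2025).

[21] W. W. Mullins, R. F. Sekerka, Stability of a planar interface during solidification of a dilute binary alloy. *J. Appl. Phys.* 35 (1964), 444–451.

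[22] J. Prüss, R. Schnaubelt, Solvability and maximal regularity of parabolic evolution equations with coefficients continuous in time. *J. Math. Anal. Appl.* 256 (2001), 405–430.

[23] S. Richardson, Hele Shaw flows with a free boundary produced by the injection of fluid into a narrow channel. *J. Fluid Mech.* 56 (1972), 609–618.
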